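# Active Statistical Inference with Many Fixed Budgets

Claude

*Autonomous unpublished manuscript*

## Abstract

Labels are expensive, and a sampling design should spend exactly what was set aside for them. Skalnes and Oberst (2026) show that one such constraint is free: Conditional Poisson Sampling (CPS) fixes the sample size and is asymptotically never worse than Poisson Sampling (PS). We determine how far this extends when many overlapping budgets must be met exactly. Provided that groups of units with identical costs are not too small, the answer is governed by one determinant, the *lattice variance* $\Delta$. In a population of size $N$, the guarantee for CPS survives when $\Delta\gtrsim\log^2N$. When $\Delta$ is of order $\log N$, CPS can be worse than PS by a factor $N^{1-\varepsilon}$. A different design keeps the guarantee down to constant $\Delta$. Below that, there are nearby policies under which every design loses a factor of order $1/\Delta$, and this order is sharp. None of the constants depends on the number of budgets.

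## 1 Introduction

A study seldom has only one budget. A hospital network auditing a diagnostic model may owe each site a set number of chart reviews, each specialist a set caseload, and its funder a set total cost. A single review counts against all three.

Active statistical inference (Zrnic and Candès, 2024) stretches a labeling budget by correcting cheap predictions with a weighted sample of labels. The sample is usually drawn by PS, which selects units independently and so meets a budget only on average. Skalnes and Oberst (2026) propose to condition on the sample size. Their main result says that conditioning removes the part of the variance explained by the sample size and, in the limit, adds nothing. This holds whatever the policy and the labels.

The Gaussian picture behind that result suggests that one can go on, with each further budget removing another component of the variance. The picture ignores the fact that counts are integers. Once enough counts are fixed, the remaining ones can move only in large coordinated steps. These steps can add far more variance than conditioning removed.

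We measure the size of the steps by the lattice variance $\Delta$ (Definition 4) and find the following regimes. Each assumes that the *cells*, which are groups of units with identical costs, are large enough.

| Lattice variance | Variance relative to PS, for the worst labels | Result |
|---|---|---|
| $\Delta\ge C\log^2N$ | $1+o(1)$ under CPS | Theorem 2(a) |
| $\Delta\ge c_\varepsilon\log N$ | can be $N^{1-\varepsilon}$ under CPS | Theorem 2(b) |
| $\Delta\ge C$ | $1+o(1)$ under the best design | Theorem 1(a) |
| $\Delta\le 1$ | order $1/\Delta$ under the best design, at the worst nearby policy | Corollary 1 |

As a consequence, when cells are very large, up to about $\log N/\log\log N$ arbitrary quotas are always free. The leading constant in this threshold is exactly one (Corollary 2).

## 2 Related Work

The asymptotic theory of CPS with one budget is due to Hájek (1964), and its calibration to Chen, Dempster and Liu (1994). Cox (1987) shows that two crossed stratifications can always be met without bias. Deville and Tillé (2004, 2005) treat general balancing constraints. Under a normality assumption, they approximate the variance by that of a regression residual. Theorem 2(a) proves the upper half of such an approximation in finite samples. De Azevedo and Gölz (2026) compute maximum-entropy designs under quotas and observe weak correlations empirically. Barvinok and Hartigan (2010) give conditions under which the probability of meeting many integer constraints is close to a Gaussian density. Our argument does not require that approximation.

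A second line of work controls the worst-case variance while balancing covariates approximately (Harshaw et al., 2024; Rao and Zhang, 2025). The obstruction that we study arises because budgets must be met exactly.

Our tools come from the geometry of numbers. The minimum over sublattices in Definition 4 is the determinant parameter of Dadush and Regev (2016) and Regev and Stephens-Davidowitz (2024). Letwin, Reis and Rothvoss (2026) obtain subgaussian lattice rounding under a stability condition of this kind. Theirs is the closest result to our Lemma 2, and we do not claim dimension-free rounding as new. We derive the version that we need from the slicing theorem (Klartag and Lehec, 2025). The derivation uses dithering and the isotropy of extremal Voronoi cells, ideas found in Zamir and Feder (1996) and Regev and Stephens-Davidowitz (2024). The volume argument in our lower bound is classical. For CPS, we use Poisson summation in the manner of Banaszczyk (1993), and the device of two independent copies from the theory of correlation inequalities (Ginibre, 1970).

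## 3 Sampling on Several Budgets

We hold a population of $N$ units fixed. A *design* is a distribution of samples $s\in\{0,1\}^N$, and its *policy* is $\boldsymbol\pi=\mathbb E s\in(0,1)^N$. We write $v_i=\pi_i(1-\pi_i)$. A plain $\pi$ with no subscript is the circle constant.

The Horvitz–Thompson estimator of the mean of values $w_i$ has error $a^\top(s-\boldsymbol\pi)$, where $a_i=w_i/(N\pi_i)$. In active inference, $w_i$ is the prediction error $y_i-f(x_i)$, or a linear functional of the error in an estimating equation. We therefore study $\operatorname{Var}(a^\top s)$ for all $a\in\mathbb R^N$. Under PS it equals $V_{\rm ps}(a):=\sum_iv_ia_i^2$.

### 3.1 Feasible Designs and Their Price

**Definition 1 (Budgets and Cells).** Unit $i$ has a cost vector $c_i\in\mathbb Z^K$, and the budget vector is $b=\sum_i\pi_ic_i$. A *quota* is a budget whose costs are $0$ or $1$. A design is *feasible* if it has policy $\boldsymbol\pi$ and always satisfies $\sum_is_ic_i=b$. The *cells* $C_1,\dots,C_m$ partition the population into sets on which $c_i$ is constant. Their cost vectors are the columns of $A\in\mathbb Z^{K\times m}$.

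We assume throughout that $b\in A\mathbb Z^m$, since otherwise no sample meets the budgets. For each cell, put
$$T_j=\sum_{i\in C_j}s_i,\qquad x_j=\sum_{i\in C_j}\pi_i,\qquad d_j=\sum_{i\in C_j}v_i .$$
Let $D=\operatorname{diag}(d_j)$ and $d=\min_jd_j$. The budgets read $AT=Ax$.

**Definition 2 (Conditional Poisson Sampling).** CPS is the feasible design of maximum entropy.

If some feasible design gives positive probability to every sample that meets the budgets, then CPS is a calibrated PS design conditioned on meeting them. If every $\pi_i$ is $1/2$, taking complements preserves the budgets, so CPS is uniform on those samples.

**Definition 3 (Price).** The *price* of a design is $\sup_{a\ne0}\operatorname{Var}(a^\top s)/V_{\rm ps}(a)$. We write $\lambda(\boldsymbol\pi)$ for the infimum over feasible designs.

Every price is at least $1$, as a coordinate vector $a$ shows. We call a sequence of budgets *free* if $\lambda(\boldsymbol\pi)\to1$.

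### 3.2 The Lattice Variance

If $s$ were Gaussian, conditioning on the budgets would give $T$ the covariance
$$\Gamma=D-DA^\top(ADA^\top)^+AD,\qquad \alpha^\top\Gamma\alpha=\min_\beta\sum_jd_j\big(\alpha_j-(A^\top\beta)_j\big)^2 .$$
It would give $a^\top s$ the residual variance
$$V_{\rm res}(a):=\min_\beta\sum_iv_i(a_i-\beta^\top c_i)^2=V_{\rm in}(a)+\bar a^\top\Gamma\bar a\ \le\ V_{\rm ps}(a).$$
Here $\bar a_j=\sum_{i\in C_j}v_ia_i/d_j$, and $V_{\rm in}(a)=\sum_j\sum_{i\in C_j}v_i(a_i-\bar a_j)^2$ is the variance within cells. When the sample size is the only budget, $NV_{\rm res}(a)$ is the quantity $\sigma^2_{\rm cps}$ of Skalnes and Oberst.

**Definition 4 (Lattice Variance).** The *lattice variance* is
$$\Delta:=\inf\big\{\det(\Phi\Gamma\Phi^\top)^{1/k}\ :\ k\ge1,\ \Phi\in\mathbb Z^{k\times m},\ \det(\Phi\Gamma\Phi^\top)>0\big\},$$
with $\Delta=\infty$ if $\Gamma=0$.

The vector $\Phi T$ has integer entries. When $\Delta$ is small, the Gaussian picture confines some such vector to a region of volume much less than one. With a single budget on the sample size, there is one cell and $\Delta=\infty$, so the difficulty never appears. The next lemma handles simple cases.

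**Lemma 1 (Short and Long Moves).** *Write $\|z\|^2=\sum_jz_j^2/d_j$.*

*(i) If $\ker A$ is spanned by integer vectors with $\|z\|^2\le R$, then $\Delta\ge1/R$.*

*(ii) If $\ker A\cap\mathbb Z^m=\mathbb Zz$ with $z\neq0$, and $x-z/2\in\mathbb Z^m$, then $\lambda(\boldsymbol\pi)\ge\|z\|^2/4$.*

## 4 The Price of Exact Budgets: Theoretical Results

We first ask what any design can achieve, and then what conditioning achieves. All proofs are in Appendix A.

### 4.1 The Best Design

Let $L$ be the absolute constant in the slicing theorem (Fact 2). Let $\eta(d)\in[0,1]$ be the error in Hájek's approximation (Fact 1), which tends to zero as $d\to\infty$.

**Assumption 1 (Large Cells).** $\ \rho:=L\log_2(10m)\sqrt{2/(d\Delta)}\le1/6$.

**Theorem 1 (Upper and Lower Bounds on the Price).** *Under Assumption 1, the following hold.*

*(a) Some feasible design satisfies, for all $a$,*
$$\operatorname{Var}(a^\top s)\le(1+\eta(d))\,V_{\rm in}(a)+\frac{13L^2}{\Delta}\,\bar a^\top\Gamma\bar a .$$
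*In particular, $\lambda(\boldsymbol\pi)\le\max\{1+\eta(d),\,13L^2/\Delta\}$.*

*(b) Some policy $\boldsymbol\pi'$ with the same budgets and $|\pi_i'-\pi_i|\le\rho v_i$ for all $i$ has*
$$\lambda(\boldsymbol\pi')\ge\frac1{27\Delta}.$$

The perturbation in (b) is necessary. If the expected cell counts happen to be integers, one can fix all of them and pay only $1+\eta(d)$. Once we allow for such coincidences, the two bounds match.

**Corollary 1 (The Price up to a Constant).** *If $\rho\le1/8$, then the supremum of $\lambda(\boldsymbol\pi')$ over policies with the same budgets and $|\pi_i'-\pi_i|\le\rho v_i$ is within an absolute constant factor of $\max\{1,1/\Delta\}$.*

### 4.2 Conditional Poisson Sampling

The design in Theorem 1 chooses the cell counts with care, whereas CPS lets entropy choose them. This is enough when $\Delta$ is polylogarithmic, but a constant $\Delta$ does not suffice.

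**Theorem 2 (When Conditioning Works).** *There is an absolute constant $C$ with the following properties.*

*(a) Suppose that $\min_iv_i\ge1/N$, $\ d\ge C\log(2N)$ and $\Delta\ge C\log^2(2N)$. Then CPS exists and satisfies*
$$\operatorname{Var}(a^\top s)\le(1+9/d)\,V_{\rm res}(a)\qquad\text{for all }a .$$

*(b) For each $\varepsilon\in(0,1)$ there are systems of quotas with $N\to\infty$, fixed total size, $\pi_i\equiv1/2$, $\ d\ge C\log(2N)$ and $\Delta\ge\varepsilon(\log N)/480$, for which CPS has price at least $N^{1-\varepsilon}$ while $\lambda(\boldsymbol\pi)\to1$.*

Part (a) places no explicit limit on the number of budgets or on the size of the costs. Since it holds for all $a$, it also bounds the design covariance matrix of a vector of estimating equations by $1+9/d$ times its value under PS.

In part (b), the quotas force many cell counts to share one remainder modulo a fixed integer. The remainder biases each count very slightly, and these biases add up coherently.

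## 5 Examples

**Complete Tables: Margins Are Free.** Suppose that the cells form a complete multiway table and that all margins of order at most $t$ are fixed. A function whose mixed differences of order $t+1$ vanish is a sum of functions of $t$ coordinates. Hence $\ker A$ is spanned by $\pm1$ contrasts on $2^{t+1}$ cells, and Lemma 1(i) gives $\Delta\ge d/2^{t+1}$. For fixed $t$, the conditions on $d$ and $\Delta$ in Theorem 2(a) hold once $d$ is a large multiple of $\log^2N$.

**Staggered Strata: Two Stratifications Can Defeat Every Design.** Arrange an even number $m\ge4$ of cells on a circle, each with an odd number $M$ of units. Take $\pi_i\equiv1/2$, and require $M$ labels from every two adjacent cells. These quotas form two stratifications, like two staggered shift schedules. The kernel is generated by the alternating vector of signs, so Lemma 1(ii) gives $\lambda(\boldsymbol\pi)\ge m/M=N/M^2$. The price diverges whenever $M=o(\sqrt N)$, even though every stratum may be large.

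**Arbitrary Quotas: A Sharp Threshold on Their Number.** Without structure, few quotas are safe.

**Corollary 2 (Number of Free Quotas).** *Let $N\to\infty$ with $d\ge N^{1-o(1)}$, and impose at most $(\gamma+o(1))\log N/\log\log N$ quotas. If $\gamma<1$, they are free. If $1<\gamma<2$, then $\lambda(\boldsymbol\pi)\le N^{\gamma-1+o(1)}$. This exponent is attained by a sequence with fixed total size and all $\pi_i\in[1/4,3/4]$.*

**Checking One Count at a Time Is Not Enough.** Hájek's condition asks that a single count have a large variance. One might hope that $k=1$ suffices in Definition 4 as well.

**Proposition 1 (Determinants Are Needed).** *There is a sequence of budgets satisfying Assumption 1 with $\Delta\to0$, although the smallest nonzero value of $\phi^\top\Gamma\phi$ over $\phi\in\mathbb Z^m$ tends to infinity.*

### 5.1 Discussion

Like the comparison of Skalnes and Oberst, ours keeps the estimator fixed and changes only the design. The lower bounds do not cover estimators that post-stratify on the cells. We bound variances and do not prove a central limit theorem. Theorem 1(a) is an existence result, and we make no claim about its running time.

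Two gaps remain. First, we locate the threshold for CPS only between $\log N$ and $\log^2N$. The square enters solely through Fact 3. Second, we do not know whether the logarithm in Assumption 1 is needed.

## 6 Conclusion

A fixed sample size is free because it leaves no count to be rounded. With several budgets and large cells, the cost of rounding is determined up to a constant by the lattice variance. When it is at least a large multiple of $\log^2N$, one can condition on all budgets and keep the guarantee known for one. When it is small, no design keeps that guarantee for all nearby policies.

## A The Price of Exact Budgets: Proofs

### A.1 Definitions and Cited Results

Give $\mathcal K=\ker A$ the norm of Lemma 1, and let $\Lambda=\mathcal K\cap\mathbb Z^m$. The functional $y\mapsto\alpha^\top y$ on $\mathcal K$ has squared norm $\alpha^\top\Gamma\alpha$. The lattice $\Lambda$ spans $\mathcal K$ and is a direct summand of $\mathbb Z^m$. Its dual $\Lambda^*$ therefore consists of the functionals given by integer vectors. Thus $\Delta$ is the largest number such that any $k$ independent vectors of $\Lambda^*$ have Gram determinant at least $\Delta^k$. Both $\Gamma$ and $\Delta$ are increasing and homogeneous of degree one in $D$.

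If $\pi_i'=\pi_i+tv_i$ with $|t|<1$, then $\pi_i'\in(0,1)$ and
$$v_i'=v_i\big(1+(1-\pi_i)t\big)(1-\pi_it)\in\big[(1-|t|)v_i,\ (1+|t|)v_i\big].\tag{1}$$

We use Prékopa's theorem, that marginals of log-concave functions are log-concave, and four further results.

**Fact 1 (Hájek, 1964, Theorem 5.2).** *Under CPS with only the sample size fixed, $-\operatorname{Cov}(s_i,s_l)=(1+o(1))\,v_iv_l/\sum_hv_h$, uniformly in $i\ne l$, as $\sum_hv_h\to\infty$.*

For a fixed-size design, $\operatorname{Var}(a^\top s)=-\frac12\sum_{i\ne l}\operatorname{Cov}(s_i,s_l)(a_i-a_l)^2$. So there is a nonincreasing function $\eta(d)\to0$ such that every such CPS design with $\sum_iv_i\ge d/2$ satisfies
$$\operatorname{Var}(a^\top s)\le(1+\eta(d))\min_\beta\sum_iv_i(a_i-\beta)^2.\tag{2}$$
We may take $\eta\le1$, because the off-diagonal covariances are nonpositive and sum to $-v_i$ in row $i$.

**Fact 2 (Klartag and Lehec, 2025, Theorem 1.2).** *There is an absolute constant $L$ such that the uniform distribution on any convex body $P\subset\mathbb R^k$ satisfies $(\det\operatorname{Cov})^{1/k}\le L^2\operatorname{vol}(P)^{2/k}$.*

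**Fact 3 (Regev and Stephens-Davidowitz, 2024).** *If every sublattice of a lattice of rank $r$ has determinant at least $1$, and $t=10(\log r+2)$, then $\sum_{\xi\ne0}e^{-\pi t^2\|\xi\|^2}\le1/2$, where the sum runs over the lattice.*

**Fact 4 (Alon and Vũ, 1997).** *There are invertible $k\times k$ matrices with entries in $\{0,1\}$ whose inverses have an entry of absolute value $k^{(1/2+o(1))k}$.*

### A.2 Proof Strategy

For Theorem 1, we find a convex tile of $\Lambda$ with small variance in every direction. We use it to round the expected cell counts, and then run ordinary CPS in each cell. The same tile supplies the policy in the lower bound.

For Theorem 2(a), we first treat $\pi_i\equiv1/2$ by Fourier analysis. We then take two independent CPS samples under a general policy. Given their sum, they split the units on which they disagree uniformly into two halves of equal cost. This reduces the problem to the first case, provided that they disagree often in every cell. A continuity argument shows that they do.

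### A.3 Design Lemmas

In Lemmas 2 and 3, assume that $\mathcal K\ne\{0\}$ and put $\sigma^2=2L^2/\Delta$.

**Lemma 2 (A Tile with Small Covariance).** *There is a symmetric convex polytope $P$ whose $\Lambda$-translates tile $\mathcal K$, such that a uniform point $U$ of $P$ satisfies $\operatorname{Var}(\alpha^\top U)\le\sigma^2\alpha^\top\Gamma\alpha$ for all $\alpha$.*

*Proof.* Use orthonormal coordinates on $\mathcal K$, and let $r=\dim\mathcal K$. For $Z\succeq0$ and $X$ uniform on $\mathcal K/\Lambda$, define
$$g(Z)=\mathbb E\inf_{\ell\in\Lambda}(X-\ell)^\top Z(X-\ell).$$
This function is homogeneous of degree one, and it is upper semicontinuous by Fatou's lemma. For $Z\succ0$, let $\Sigma_Z$ be the covariance of the Voronoi cell of $\Lambda$ for the quadratic form $Z$. Then $g(Z)=\operatorname{tr}(Z\Sigma_Z)$. The minimizing $\ell$ is almost surely unique, so dominated convergence gives $\nabla g(Z)=\Sigma_Z$.

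Let $Z_*$ maximize $g$ over $\{Z\succeq0:\operatorname{tr}Z=1\}$, with value $g_*>0$. Write $Z_*=B^\top B$ with $B:\mathcal K\to\mathbb R^k$ onto.

*Step 1: $B\Lambda$ is discrete.* Otherwise its closure contains a line. Let $Q$ project orthogonally along that line. Distances to $B\Lambda$ are unchanged by $Q$, so $g(B^\top QBm)=g_*$ for the scalar $m=1$, while $0<\operatorname{tr}(B^\top QB)<1$. Rescaling $B^\top QB$ to trace one contradicts maximality.

*Step 2: $g_*\le L^2/\Delta$.* Let $W$ be the range of $Z_*$. By Step 1, the projection $\Lambda_W$ of $\Lambda$ onto $W$ is a lattice. Its dual is $\Lambda^*\cap W$, so $\det(\Lambda_W)^{2/k}\le1/\Delta$. On matrices supported on $W$, the function $g$ agrees with its counterpart for $\Lambda_W$, and $Z_*$ is an interior maximizer. By the Lagrange condition, the corresponding Voronoi cell of $\Lambda_W$ has covariance $\kappa I_W$ for some $\kappa$. Taking the trace against $Z_*$ gives $\kappa=g_*$. The cell has volume $\det\Lambda_W$, so Fact 2 proves the claim.

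*Step 3: A full-dimensional tile.* Maximize $g(Z)+\epsilon\log\det Z$ over the same set, with $\epsilon=L^2/(r\Delta)$. The maximizer is positive definite and satisfies $\Sigma_Z+\epsilon Z^{-1}=\kappa I$. Taking the trace against $Z$ gives $\kappa=g(Z)+\epsilon r\le\sigma^2$. Hence $\Sigma_Z\preceq\sigma^2I$, and we take $P$ to be this Voronoi cell. ∎

Each nonconstant $U_j$ is symmetric and log-concave, with variance at most $\sigma^2d_j$. The function $t\mapsto\mathbb P(|U_j|>t\sigma\sqrt{d_j})$ is log-concave, equals $1$ at $t=0$, and is at most $1/4$ at $t=2$. It is therefore at most $2^{-t}$ for $t\ge2$. Taking $t=\log_2(10m)$ gives
$$\mathbb P\big(|U_j|\le\rho d_j\text{ for all }j\big)\ge9/10.\tag{3}$$

**Lemma 3 (Bounded Unbiased Rounding).** *Under Assumption 1, there is a random $T\in\mathbb Z^m$ with $AT=b$, $\ \mathbb ET=x$, $\ |T_j-x_j|\le d_j/2$ for all $j$, and $\operatorname{Cov}(T)\preceq(13L^2/\Delta)\,\Gamma$.*

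*Proof.* The integer solutions of $At=b$ form a translate of $\Lambda$ inside $x+\mathcal K$. For $y\in\mathcal K$ with $\|y\|\le\sigma$, let $T^y$ be the almost surely unique solution for which $U':=x+y+U-T^y$ lies in $P$. Because $P$ is a tile, $U'$ is uniform on $P$. Since $T^y-x=y+U-U'$, we have
$$\mathbb ET^y=x+y,\qquad\mathbb E\big(\alpha^\top(T^y-x)\big)^2\le5\sigma^2\alpha^\top\Gamma\alpha.\tag{4}$$
Let $G$ be the event that $|T^y_j-x_j|\le d_j/2$ for all $j$. We have $|y_j|\le\sigma\sqrt{d_j}\le\rho d_j$ and $3\rho\le1/2$. So (3), applied to $U$ and $U'$, gives $\mathbb P(G)\ge4/5$.

Conditioning on $G$ shifts the mean, and we choose $y$ to undo the shift. Put $h(y)=\mathbb E[(T^y-x)\mathbf 1_{G^c}]\in\mathcal K$. By (4) and Cauchy–Schwarz, $\|h(y)\|\le\sigma$. Each probability $\mathbb P(T^y=t)$ is the normalized volume of an intersection of two translates of $P$, so $h$ is continuous. Brouwer's theorem gives a $y$ with $h(y)=y$. For this $y$,
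$$\mathbb E[(T^y-x)\mathbf 1_G]=y-h(y)=0 .$$
Let $T$ have the law of $T^y$ given $G$. By (4), its covariance is at most $\frac{25}4\sigma^2\Gamma$. ∎

**Lemma 4 (Exact Halving).** *There is an absolute constant $C'$ with the following property. Let $\pi_i\equiv1/2$ on at most $\bar N$ units, where $\bar N\ge2$, $\ d\ge C'\log\bar N$ and $\Delta\ge C'\log^2\bar N$. Let $s$ be uniform on the samples that meet the budgets, and write $n_j=|C_j|=4d_j$. Then:*

*(i) $\operatorname{Var}(a^\top s)\le(1+1/d)V_{\rm ps}(a)$ for all $a$.*

*(ii) If all $|a_i|\le1$, then with probability at least $1-\bar N^{-7}$, every cell satisfies $\big|\sum_{i\in C_j}a_i(2s_i-1)\big|\le n_j/40$.*

*Proof.* Put $F(\omega)=\prod_j\cos^{n_j}(\omega_j/2)$ on $[-\pi,\pi]^m$ and $F=0$ elsewhere. Write $\hat H(y)=(2\pi)^{-m}\int H(\omega)e^{-\mathrm i\omega^\top y}d\omega$. Under PS, $\mathbb P(T-x=y)=\hat F(y)$ for $y\in\mathbb Z^m-x$.

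*Step 1: Poisson summation.* Let $\mathcal R$ be the row space of $A$, and identify $\Lambda^*$ with $\mathbb Z^m$ modulo $\mathcal R$. For continuous $H$ of compact support and $y_0\in\mathbb R^m$,
$$\sum_{y\in y_0+\Lambda}\hat H(y)=\kappa\sum_{\xi\in\Lambda^*}\int_{\mathcal R}H(2\pi\xi+u)\,e^{-\mathrm i(2\pi\xi+u)^\top y_0}\,du,\tag{5}$$
where $\kappa>0$ depends only on $A$. In each use below, the left side has finitely many nonzero terms. The identity then says that a continuous periodic function equals its finite Fourier series.

Put $I_H(\xi)=\int_{\mathcal R}H(2\pi\xi+u)\,du$. The integral indexed by $\xi$ in (5) has modulus at most $I_{|H|}(\xi)$. If $y_0\in\mathcal K$, the integral indexed by $0$ equals $I_H(0)$.

*Step 2: Nonzero dual vectors contribute little.* Let $H$ be $F$, possibly with one exponent $n_j$ lowered to an integer $n'\ge n_j/3$. Put $Q(\omega)=\omega^\top D\omega/6$. Since $-(\log\cos(t/2))''\ge1/4$, the function $He^Q$ is even and log-concave. Represent $\xi$ by the real vector in its class that is $D$-orthogonal to $\mathcal R$. Then
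$$I_H(\xi)=e^{-(2\pi^2/3)\xi^\top\Gamma\xi}\int_{\mathcal R}(He^Q)(2\pi\xi+u)\,e^{-Q(u)}du .$$
By Prékopa's theorem, the last integral is even and log-concave in $\xi$, so it is largest at $0$. Hence $I_H(\xi)\le e^{-2\pi\xi^\top\Gamma\xi}I_H(0)$.

Every nonzero $\xi\in\Lambda^*$ has $\xi^\top\Gamma\xi\ge\Delta$. For large $C'$ we also have $\Delta\ge100(\log\bar N+2)^2$. Fact 3, applied to $\Lambda^*/\sqrt\Delta$, now gives
$$\sum_{\xi\ne0}I_H(\xi)\le\tfrac12e^{-\pi\Delta}I_H(0)\le\bar N^{-3}I_H(0).\tag{6}$$
In particular, PS meets the budgets with probability at least $\kappa(1-\bar N^{-3})I_F(0)>0$.

*Step 3: Lowering an exponent costs little.* Let $W_n=\int_{-\pi}^\pi\cos^n(t/2)\,dt$. We claim that
$$I_H(0)/I_F(0)\le W_{n'}/W_{n_j}.\tag{7}$$
This is clear if $u_j=0$ throughout $\mathcal R$. Otherwise, integrate the other factors of $F$ over the slice $u_j=t$. The result is even and log-concave in $t$, so it is nonincreasing in $|t|$. The ratio $H/F=\sec^{n_j-n'}(t/2)$ is nondecreasing in $|t|$. Chebyshev's association inequality gives (7).

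The recursion $W_{n+2}=\frac{n+1}{n+2}W_n$ shows that the bound in (7) is $n_j/(n_j-1)$ when $n'=n_j-2$. Since $W_{n+1}\ge W_{n+2}$, the bound is always at most $(n_j+1)/(n'+1)\le3$.

*Step 4: Proof of (i).* Take $\alpha$ with $\alpha^\top D\alpha=1$. Let $F_j$ be $F$ with $n_j$ lowered by two. The function $(\alpha^\top y)^2\hat F(y)$ is the transform of
$$-\partial_\alpha^2F=\sum_jd_j\alpha_j^2F_j-\Big(\sum_j2d_j\alpha_j\tan(\omega_j/2)\Big)^2F .$$
Each of the two terms lies between $0$ and $\sum_jn_jF_j$, the second by Cauchy–Schwarz. Apply (5) with $y_0+\Lambda$ the set of values of $T-x$ allowed by the budgets, so that $y_0\in\mathcal K$. At $\xi=0$, drop the subtracted term. At $\xi\ne0$, use (6). Together with (7), this gives
$$\operatorname{Var}(\alpha^\top T)\le\frac{4d}{4d-1}\cdot\frac{1+\bar N^{-2}}{1-\bar N^{-3}}\le1+\frac1d .$$
Given $T$, the cells carry independent simple random samples. So $\mathbb E[a^\top s\mid T]=\bar a^\top T$ and $\operatorname{Var}(a^\top s\mid T)\le\frac{4d}{4d-1}V_{\rm in}(a)$. Since $V_{\rm in}(a)+\bar a^\top D\bar a=V_{\rm ps}(a)$, claim (i) follows.

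*Step 5: Proof of (ii).* Split each cell into two parts of size at least $n_j/3$. Fix the values of $s$ on one part of one cell. By (5)–(7), fair coins on all the other units complete a sample meeting the budgets with probability at most $3\kappa(1+\bar N^{-3})I_F(0)$. Therefore the law of $s$ on that part is at most four times the uniform law. By Hoeffding's inequality, the signed sum over the part exceeds $n_j/80$ in absolute value with probability at most $8e^{-n_j/12800}$. A union bound over the $2m$ parts finishes the proof for large $C'$. ∎

### A.4 Main Results

**Proof of Theorem 1.** If $\mathcal K=\{0\}$, then $x$ is integral. In that case we take $T=x$ in (a), and (b) is trivial.

*(a)* Draw $T$ as in Lemma 3. For $i\in C_j$, set $\pi_i(T)=\pi_i+v_i(T_j-x_j)/d_j$. These numbers sum to $T_j$ over the cell. By (1), they lie in $(0,1)$ and their Bernoulli variances sum to at least $d/2$. Run ordinary CPS with these probabilities, independently in each cell. The resulting design is feasible.

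We have $\mathbb E[a^\top s\mid T]=a^\top\boldsymbol\pi+\bar a^\top(T-x)$, and Lemma 3 bounds its variance. By Jensen's inequality, $\mathbb E[\pi_i(T)(1-\pi_i(T))]\le v_i$. So (2), with $\beta=\bar a_j$ in cell $j$, gives
$$\mathbb E\operatorname{Var}(a^\top s\mid T)\le(1+\eta(d))V_{\rm in}(a).$$
Adding the two contributions proves (a).

*(b)* Choose $\Phi$ so that $G=\Phi\Gamma\Phi^\top$ satisfies $0<\delta:=(\det G)^{1/k}\le1.01\Delta$. The matrix $\Phi$ maps $\mathcal K$ onto $\mathbb R^k$ and $\Lambda$ into $\mathbb Z^k$. Hence $\Phi(x+U)$ is uniform modulo $\mathbb Z^k$.

Put $R^2=3k/(8\pi e\delta)$. The ellipsoid $\{u:u^\top G^{-1}u\le R^2\}$ has volume at most
$$(2\pi eR^2\delta/k)^{k/2}=(3/4)^{k/2}<9/10 .$$
By (3), some $y\in\mathcal K$ with all $|y_j|\le\rho d_j$ places $\Phi(x+y)$ outside every integer translate of this ellipsoid. Set $\pi_i'=\pi_i+v_iy_j/d_j$ on $C_j$. This policy has expected counts $x+y$ and the same budgets.

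Under any feasible design for $\boldsymbol\pi'$, the vector $\Phi T$ is integral. Thus $G^{-1/2}\Phi(T-\mathbb ET)$ always has squared length at least $R^2$. Some row $\alpha$ of $G^{-1/2}\Phi$ therefore has $\operatorname{Var}(\alpha^\top T)\ge R^2/k$, and this row satisfies $\alpha^\top\Gamma\alpha=1$.

Subtracting a vector $A^\top\beta$ from $\alpha$ leaves the variance unchanged, so we may assume that $\alpha^\top D\alpha=1$. Put $a_i=\alpha_j$ on $C_j$. By (1), $V_{\rm ps}(a)\le7/6$ under $\boldsymbol\pi'$. The price is at least $9/(28\pi e\delta)\ge1/(27\Delta)$. ∎

**Proof of Theorem 2(a).** Take $C\ge8C'$, large enough that Assumption 1 holds and $d\ge20$. By Theorem 1(a), feasible designs exist, and hence so does CPS.

*Step 1: A path from the uniform policy.* Fix a sample $s^0$ that meets the budgets. Give each unit $i$ a twin in the same cell, with inclusion probability $1-s_i^0$. This defines a vector $\boldsymbol\pi^1$ on $\bar N=2N$ units, whose budget is half of their total cost. For $\tau\in[0,1]$, put $\boldsymbol\pi^\tau=(1-\tau)\frac12\mathbf 1+\tau\boldsymbol\pi^1$. Every $\boldsymbol\pi^\tau$ has that same budget. Its cell variances satisfy $d_j^\tau\ge d_j$, since the probabilities of the original units move toward $1/2$.

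Let $\mu_\tau$ be the feasible design of maximum entropy for $\boldsymbol\pi^\tau$. Then $\mu_0$ is uniform, and $\mu_1$ is the original CPS with deterministic twins. The maximum entropy is concave and upper semicontinuous in $\tau$, so it is continuous on $[0,1]$. The maximizer is unique, so $\mu_\tau$ is continuous as well.

For $\tau<1$, the design $(1-\tau)\mu_0+\tau\mu_1$ is feasible and charges every sample that meets the budgets. Hence so does $\mu_\tau$. The Lagrange condition then gives $\mu_\tau(s)\propto e^{\theta^\top s}$ on those samples, for some $\theta$.

*Step 2: Two copies.* Fix $\tau<1$ and draw $s,s'$ independently from $\mu_\tau$. Let $X_j$ count the units of cell $j$ on which they disagree. The probability of the pair depends only on $s+s'$. Given $s+s'$, the restriction of $s$ to the disagreement set is therefore uniform on the subsets that carry half of its cost.

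Call the pair *good* if $X_j\ge d^\tau_j/2$ for all $j$. For a good pair, the disagreement set is a population with cell variances $X_j/4\ge d_j/8$. Its lattice variance is thus at least $\Delta/8$, and Lemma 4 applies to it. Let $\beta(\tau)$ be the probability that the pair is not good.

*Step 3: A bound that improves itself.* We claim that
$$\beta(\tau)\le\bar N^{-3}\quad\Longrightarrow\quad\mathbb P\big(X_j<\tfrac23d_j^\tau\text{ for some }j\big)\le2\bar N^{-4}.\tag{8}$$
Call $s$ *typical* if $\mathbb P(\text{not good}\mid s)\le1/\bar N$. By Markov's inequality, $s$ is atypical with probability at most $\bar N^{-2}$.

Fix $a\in[-1,1]^{\bar N}$ and define
$$f_j(s)=\sum_{i\in C_j}a_i(s_i-\pi_i^\tau),\qquad\ell_j(s)=\sum_{i\in C_j}|s_i-\pi_i^\tau| .$$
Both are affine functions of the binary vector $s$, with coefficients in $[-1,1]$. Their means are $0$ and $2d_j^\tau$. Moreover, $\ell_j\ge d^\tau_j$ always.

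Call the pair *tight* if, for every $j$, both $|f_j(s)-f_j(s')|$ and $|\ell_j(s)-\ell_j(s')|$ are at most $X_j/40$. By Lemma 4(ii), the pair is good but not tight with probability at most $2\bar N^{-7}$. A tight pair has $X_j\le\ell_j(s)+\ell_j(s')\le2\ell_j(s)+X_j/40$, and so $X_j\le3\ell_j(s)$.

Suppose that $s$ satisfies $\mathbb P(\text{not tight}\mid s)\le2/\bar N$. The differences above never exceed $\bar N$, so averaging over $s'$ gives
$$|\ell_j(s)-2d^\tau_j|\le\tfrac3{40}\ell_j(s)+2,\qquad|f_j(s)|\le\tfrac3{40}\ell_j(s)+2 .$$
Since $d\ge20$, these imply $\ell_j(s)\le3d^\tau_j$ and then $|f_j(s)|\le d_j^\tau/3$. A typical $s$ can violate the supposition only if $\mathbb P(\text{good, not tight}\mid s)>1/\bar N$. Markov's inequality therefore gives
$$\mathbb P\big(s\text{ is typical and }|f_j(s)|>d^\tau_j/3\text{ for some }j\big)\le2\bar N^{-6}.\tag{9}$$

Typicality does not depend on $a$. We may thus condition on $s'$ and apply (9) with $a=\mathbf 1-2s'$. For this choice, $X_j=\ell_j(s')+f_j(s)\ge d_j^\tau+f_j(s)$. The same argument applies with $s$ and $s'$ exchanged. Both samples are atypical with probability at most $\bar N^{-4}$. So the probability in (8) is at most $\bar N^{-4}+4\bar N^{-6}\le2\bar N^{-4}$.

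*Step 4: Continuity.* Let $J=\{\tau\in[0,1):\beta(\tau)\le\bar N^{-3}\}$. Lemma 4(ii), applied to $\mu_0$ with $a=\mathbf 1-2s'$, shows that $0\in J$. The function $\beta$ is lower semicontinuous, so $J$ is closed in $[0,1)$. If $\tau\in J$, then (8) and the continuity of $\mu_\tau$ and $d_j^\tau$ give
$$\limsup_{\tau'\to\tau}\beta(\tau')\le2\bar N^{-4}<\bar N^{-3}.$$
So $J$ is also open, and $J=[0,1)$.

*Step 5: The variance.* Let $a$ be supported on the original $N$ units. On good pairs, use Lemma 4(i). On the others, use $(a^\top(s-s'))^2\le N\sum_ia_i^2$. Since $\mathbb P(s_i\ne s_i')=2v_i^\tau$,
$$\operatorname{Var}_{\mu_\tau}(a^\top s)=\tfrac12\mathbb E\big(a^\top(s-s')\big)^2\le\Big(1+\frac8d\Big)\sum_iv_i^\tau a_i^2+\frac{N}{2\bar N^3}\sum_ia_i^2 .$$
Let $\tau\to1$ and use $v_i\ge1/N$. Under CPS, we obtain $\operatorname{Var}(a^\top s)\le(1+9/d)V_{\rm ps}(a)$. Replacing $a$ by its residual after regression on the costs leaves the left side unchanged and turns $V_{\rm ps}$ into $V_{\rm res}$. ∎

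**Proof of Theorem 2(b).** Fix a large even $q\ge6$ and let $n\to\infty$ through odd values. Put
$$\delta=\cos^n(\pi/q),\qquad H=2\lceil2n^3/\delta\rceil,\qquad M=2\lceil\delta^{-4/\varepsilon}\rceil .$$

*Step 1: The quotas.* There are $M$ main cells of size $n$. Between main cells $j$ and $j+1$ we place a *link* made of cells of size $H$. It has $q$ minus cells. It has $q$ plus cells if $j$ is even, and $2q$ plus cells if $j$ is odd. We require exactly half of each of the following sets to be sampled:

- the union of any plus cell and any minus cell of the same link;
- the union of main cells $j$ and $j+1$ with $q$ designated plus cells of their link.

Center each count at half the size of its cell. The first quotas say that the plus cells of link $j$ share a centered count $z_j$, and that its minus cells have $-z_j$. The second say that $y_j+y_{j+1}+qz_j=0$, where $y_j$ is the centered count of main cell $j$. Summing over odd $j$ shows that the total size is fixed. With $u_j=(-1)^jy_j$, the quotas can be met exactly when all $u_j$ lie in one half-integer class $r$ modulo $q$.

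*Step 2: The quotas are free.* The kernel is spanned by the moves that raise one $y_j$ by $q$ and lower each adjacent $z$ by one. Each has squared norm at most $4q^2/n+20q/H\le8q^2/n$. So $\Delta\ge n/(8q^2)$ by Lemma 1(i), and $d=n/4$.

We have $N\le4qMH$ and $\log(1/\delta)\le n\pi^2/q^2$. Hence $\log N\le60n/(\varepsilon q^2)$ for large $n$. This gives
$$\Delta\ge\frac{\varepsilon\log N}{480},\qquad d\ge\frac{\varepsilon q^2\log N}{240}.$$
For $q$ large in terms of $\varepsilon$, both Assumption 1 and $d\ge C\log(2N)$ hold. Theorem 1(a) gives $\lambda(\boldsymbol\pi)\to1$.

*Step 3: A remainder biases a binomial.* Let $u+n/2$ be binomial with parameters $n$ and $1/2$, so that $\mathbb Ee^{\mathrm itu}=\cos^n(t/2)$. Expanding the indicator of the class $r$ in characters gives
$$\mathbb E[u\,\mathbf 1\{u\equiv r\}]=\frac nq\sum_{h=1}^{q/2-1}\cos^{n-1}\Big(\frac{\pi h}q\Big)\sin\Big(\frac{\pi h}q\Big)\sin\Big(\frac{2\pi hr}q\Big).$$
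Since $r$ is a half-integer and $q$ is even, $|\sin(2\pi r/q)|\ge\sin(\pi/q)$. So the term $h=1$ dominates as $n\to\infty$. Thus $\nu(r):=\mathbb E[u\mid u\equiv r]$ satisfies $|\nu(r)|\ge\delta$ for all $r$ once $n$ is large.

*Step 4: The biases add.* Under CPS, the $u_j$ are independent centered binomials, restricted to a common class and reweighted by one factor for each link. We have $|z_j|\le n/q$ and
$$\binom H{H/2+z}\Big/\binom H{H/2}=\prod_{l=1}^{|z|}\Big(1-\frac{2l-1}{H/2+l}\Big)\ge1-\frac{2z^2}H .$$
A link has at most $3q$ cells, so its factor lies in $[1-n^2/H,\,1]$.

Given all the other main counts, the law of $u_j$ is therefore within $2n^2/H$ in total variation of the binomial conditioned on $r$. Its mean is within $2n^3/H\le\delta/2$ of $\nu(r)$. It follows that $|\mathbb E[\sum_ju_j\mid r]|\ge M\delta/2$ for every $r$. The unconditional mean is zero, so $\operatorname{Var}(\sum_ju_j)\ge M^2\delta^2/4$.

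Under PS the same variance is $Mn/4$. For large $n$, the price of CPS is thus at least
$$\frac{M\delta^2}n\ge\frac{N\delta^2}{4qnH}\ge N\delta^4\ge NM^{-\varepsilon}\ge N^{1-\varepsilon}.\qquad∎$$

### A.5 Proofs of Corollaries and Examples

**Proof of Lemma 1.** (i) Take $\Phi$ as in Definition 4. It maps $\mathcal K$ onto $\mathbb R^k$. So some $k$ of the spanning vectors form a matrix $Z$ with $\Phi Z$ invertible. This matrix is integral. The Cauchy–Schwarz inequality for Gram determinants and Hadamard's inequality give
$$1\le\det(\Phi Z)^2\le\det(\Phi\Gamma\Phi^\top)\det(Z^\top D^{-1}Z)\le\det(\Phi\Gamma\Phi^\top)\,R^k .$$

(ii) Every feasible design has $T-x=\kappa z$ with $\kappa\in\mathbb Z+\frac12$. Put $a_i=z_j/d_j$ on $C_j$. Then $\operatorname{Var}(a^\top s)=\|z\|^4\,\mathbb E\kappa^2\ge\|z\|^4/4$, while $V_{\rm ps}(a)=\|z\|^2$. ∎

**Proof of Corollary 1.** By (1), each such policy has $d'\ge7d/8$ and $\Delta'\ge7\Delta/8$, so it satisfies Assumption 1. Theorem 1(a) and $\eta\le1$ give the upper bound. Theorem 1(b) and $\lambda\ge1$ give the lower bound. ∎

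**Proof of Corollary 2.** By Cramer's rule, $\ker A$ is spanned by integer vectors with at most $K+1$ nonzero entries, each of which is a minor of $A$ up to sign. Hadamard's inequality bounds these minors by $K^{K/2}$. Lemma 1(i) gives
$$\Delta\ge\frac d{(K+1)K^K}\ge N^{1-\gamma-o(1)} .$$
For $\gamma<2$, Assumption 1 holds eventually, and Theorem 1(a) gives both upper bounds.

For the lower bound, take $B$ from Fact 4, with the large entry in the column $B^{-1}e_l$. Form $A$ by appending a row of ones to the $k\times(k+2)$ matrix $[\,B\ \ e_l\ \ 0\,]$. Its integer kernel has a single generator $z$, whose first $k$ entries form a nonzero integer multiple of $B^{-1}e_l$. Together with the bound on minors, this gives $\zeta:=\max_j|z_j|=k^{(1/2+o(1))k}$.

Give each cell $M=2\lceil\zeta^{2/\gamma}\rceil$ units, with $\pi_i=\frac12+z_j/(2M)\in[\frac14,\frac34]$ on $C_j$. Then $d=N^{1-o(1)}$, and the number of quotas is $k+1\sim\gamma\log N/\log\log N$. Since $x-z/2$ is integral, Lemma 1(ii) gives $\lambda(\boldsymbol\pi)\ge\zeta^2/M=N^{\gamma-1+o(1)}$. ∎

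**Proof of Proposition 1.** We use the counting argument behind the Minkowski–Hlawka theorem, and write $|\cdot|$ for the standard Euclidean norm. The number of $y\in\mathbb Z^M$ with $|y|^2\le M$ is at most $(e\sum_{l\in\mathbb Z}e^{-l^2})^M<5^M$. Take a prime $p\in(5^M,2\cdot5^M]$. Put $h_1=1$ and draw $h_2,\dots,h_M$ uniformly modulo $p$. Each such nonzero $y$ has $y^\top h\equiv0$ with probability at most $1/p$. Fix an $h$ for which none does.

Take $\pi_i\equiv1/2$. Use $M$ main cells with counts $T_j$ and variance $d=\lceil p^2/\sqrt M\rceil$, and $M$ much larger cells of even size with counts $T_j'$. Fix the total size, and fix $T_j-h_jT_1+pT_j'$ for $j=2,\dots,M$. Projection onto the main cells identifies $\Lambda$ with $\{t\in\mathbb Z^M:t\equiv t_1h\bmod p\}$. If the other cells are large enough, the squared norm of $t$ lies between $|t|^2/d$ and $2|t|^2/d$.

The standard dual of this lattice is $\{y/p:y\in\mathbb Z^M,\ y^\top h\equiv0\bmod p\}$, which has determinant $p^{1-M}$. By the choice of $h$, every nonzero value of $\phi^\top\Gamma\phi$ is at least $dM/(2p^2)\ge\sqrt M/2$. Taking $k=M$ in Definition 4 gives
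$$\Delta\le d\,p^{2/M-2}\le200/\sqrt M .$$
Finally, the dual lies in $\mathbb Z^M/p$, so $\Delta\ge d/(2p^2)$ and $d\Delta\ge p^2/(2M)$. Assumption 1 therefore holds for large $M$. ∎
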